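\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\setenumerate[1]{label=\textup{(\textit{\roman*})},ref=(\textit{\roman*}),leftmargin=*}
\newcommand{\set}[1]{\{#1\}}

\begin{document}

\title{Unbreakable Ties in Substitutable Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How small can the largest indifference class of a substitutable weak preference relation be made by breaking ties, if substitutability is to be preserved? We show that all ties can be broken if the agent never chooses more than two alternatives. For every fixed quota of three or more, there are relations in which all but a vanishing fraction of the preference list must stay in one indifference class. Without a quota, there are relations on $u\ge 7$ alternatives in which $2^{u-6}$ sets must stay tied. For lists of length~$\ell$ and fixed $0<\varepsilon<1$, it is NP-hard to tell whether all ties can be broken or a class of size at least $\ell^{1-\varepsilon}$ must remain, even for quota three.
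\end{abstract}

\maketitle

\section{Introduction}

Participants in a matching market are often indifferent between some of their options. The usual response of a clearinghouse is to break the ties and run an algorithm designed for strict preferences. This can cost efficiency \citep{ErEr08}, but for responsive preferences it is always possible: a hospital that weakly ranks individual doctors still has responsive preferences once the ranking has been made strict.

Much of matching theory is instead set in the larger domain of \emph{substitutable} preferences over sets \citep{KeCr82,Roth84}. \citet{Soto99} extended substitutability to weak preferences and proved that pairwise stable matchings continue to exist. Membership in this domain can be tested efficiently. \citet{HIK12} gave a polynomial-time test for strict preference lists, which \citet{CrMe18} later accelerated. \citet{ABH13} gave a test for weak preference lists. They measured the amount of indifference in a list by the size~$s$ of its largest indifference class, so that $s=1$ for strict preferences.

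Breaking ties between sets can destroy substitutability. \citet{ErKu19} and \citet{CKK19} developed methods that work with the ties left in place. The work closest to ours is that of \citet{BIK25}, who call a choice correspondence \emph{path-independent} if \emph{every} tie-breaking by generic additive weights yields a path-independent, and thus substitutable, choice function. They show that this is more demanding than Sotomayor's conditions. An agent who has to submit a strict list, however, needs only \emph{one} good way to break ties, and it need not be additive. If there is none, one may still hope to cut the large indifference classes into small ones.

In this note, we ask how far $s$ can be reduced by breaking ties without leaving the substitutable domain. We write $\sigma$ for the least attainable value; to our knowledge, this quantity has not been studied before. Consider substitutable lists of length~$\ell$ over $u$ alternatives, and call the size of the largest set that is ever chosen the \emph{quota}. We prove the following.
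\begin{enumerate}
\item If the quota is at most two, then $\sigma=1$ (Theorem~\ref{thm:two}).
\item For each fixed quota $k\ge3$, there are lists with $\ell=\Theta(u^k)$ and $\sigma=(1-o(1))\ell$ (Theorem~\ref{thm:quota}). With no bound on the quota, there are lists with $\sigma\ge 2^{u-6}$ for all $u\ge7$ (Theorem~\ref{thm:exp}).
\item Whether $\sigma=1$ can be decided in polynomial time if $s\le2$ (Theorem~\ref{thm:2sat}). The problem is NP-complete for $s=3$ and quota three. For quota three, unrestricted $s$, and fixed $0<\varepsilon<1$, it is NP-hard to distinguish $\sigma=1$ from $\sigma\ge\ell^{1-\varepsilon}$ (Theorem~\ref{thm:hard}).
\end{enumerate}
The first two results determine the worst case of $\sigma$ up to a constant factor, both for each fixed quota and without a quota. The lower bounds come from a family of preferences for which breaking all ties amounts to solving a list coloring problem, whereas substitutability expresses only that the problem is locally consistent.

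\section{Preliminaries}

We use the model of \citet{ABH13}. A \emph{preference relation} $R$ is a complete and transitive relation on the subsets of a set $U$ of $u$ alternatives. Its strict part is $P$ and its indifference part is $I$. For $A\subseteq U$, the family of \emph{chosen} sets is
\[
C(A)=\set{X\subseteq A : X\mathrel{R}Y\text{ for all }Y\subseteq A}.
\]
The sets $X$ with $X\mathrel{R}\emptyset$ are \emph{acceptable}. The relation is given by the weakly ordered list $L$ of its $\ell$ acceptable sets, and unlisted sets are regarded as tied below~$\emptyset$. We write $s(R)$ for the size of the largest indifference class in $L$ and call $R$ \emph{strict} if $s(R)=1$. The \emph{quota} of $R$ is the largest size of a set that is chosen from some $A\subseteq U$. We abbreviate $X\cup\set x$ and $X\setminus\set x$ to $X+x$ and $X-x$.

We will often use the following immediate property of maximization \citep[Lemma~1]{ABH13}:
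\begin{equation}\label{eq:outcast}
\text{if $B\subseteq A$ and $C(A)\cap2^B\neq\emptyset$, then $C(B)=C(A)\cap 2^B$.}
\end{equation}

A preference relation $R'$ is a \emph{refinement} of $R$ if $X\mathrel{P}Y$ implies $X\mathrel{P'}Y$. Primes and subscripts carry over from a relation to $P$, $I$, and $C$. A refinement satisfies $\emptyset\neq C'(A)\subseteq C(A)$ and $|C'(A)|\le s(R')$ for all $A$.

\section{Substitutability and tie-breaking}

We recall the definition of \citet{Soto99}.

\begin{definition}
A preference relation is \emph{substitutable} if, whenever $B\subseteq A\subseteq U$,
\begin{enumerate}[leftmargin=3em]
\item[\textup{(S1)}] each $X\in C(A)$ satisfies $X\cap B\subseteq Y$ for some $Y\in C(B)$, and
\item[\textup{(S2)}] each $Y\in C(B)$ satisfies $X\cap B\subseteq Y$ for some $X\in C(A)$.
\end{enumerate}
\end{definition}

Condition (S2) says that $Y\cup(A\setminus B)$ contains a member of $C(A)$. It holds, in particular, if $C(B)\subseteq C(A)$. Both conditions hold if $B=A$ or $C(B)=\set B$. If $C(A)=\set{f(A)}$ for all $A$, both reduce to $f(A)\cap B\subseteq f(B)$, and we call a function $f$ with this property substitutable as well.

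For non-empty families of sets, write $\mathcal X\sqsubseteq\mathcal Y$ if every member of $\mathcal X$ is contained in a member of $\mathcal Y$ and every member of $\mathcal Y$ contains a member of~$\mathcal X$. This reflexive and transitive relation is the weak set order, in terms of which \citet{CKK19} treat substitutability. With $\mathcal X|_B=\set{X\cap B:X\in\mathcal X}$, conditions (S1) and (S2) together read $C(A)|_B\sqsubseteq C(B)$.

\begin{definition}
For a substitutable preference relation $R$, let
\[
\sigma(R)=\min\set{s(R') : \text{$R'$ is a substitutable refinement of $R$}}.
\]
\end{definition}

As $R$ refines itself, $1\le\sigma(R)\le s(R)\le\ell\le2^u$.

\begin{example}
Let $U=\set{a,b,c,d}$, and let $R$ list the sets with at most two elements by decreasing size. This relation is substitutable. A strict refinement whose list begins with $\set{a,b}\mathrel{P'}\set{c,d}$ is not: it takes $a$ from $U$ but not from $\set{a,c,d}$. The lexicographic refinement takes the first two available alternatives and is substitutable. Hence $s(R)=6$ and $\sigma(R)=1$.
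\end{example}

A good way to break ties exists whenever the quota is as small as in this example.

\begin{theorem}\label{thm:two}
Every substitutable preference relation with quota at most two has a substitutable strict refinement, and one can be computed in polynomial time.
\end{theorem}

\begin{proof}
We construct a sequence $\Sigma$ of distinct sets, ending in $\emptyset$, with the following property. If $f(A)$ denotes the first entry of $\Sigma$ contained in $A$, then $f$ is substitutable and $f(A)\in C(A)$ for all $A$. This suffices: order each indifference class so that the entries of $\Sigma$ come first, in the order of $\Sigma$. The resulting strict refinement has $C'(A)=\set{f(A)}$.

We use induction on $u$. If $C(U)=\set\emptyset$, take $\Sigma=(\emptyset)$. Otherwise, let $x$ belong to a member of $C(U)$. Let $\Sigma_0$ and $f_0$ be obtained by induction for the restriction of $R$ to $U-x$. We claim that for each $D\subseteq U-x$ there is a set $X$ with
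\begin{equation}\label{eq:step}
X\in C(D+x)\quad\text{and}\quad x\in X\subseteq f_0(D)+x.
\end{equation}
Indeed, by (S2), the set $f_0(D)+x$ contains a member of $C(D+x)$. Hence $C(f_0(D)+x)\subseteq C(D+x)$ by~\eqref{eq:outcast}. By (S1), applied to $f_0(D)+x\subseteq U$, some member of $C(f_0(D)+x)$ contains $x$.

Put $D_1=U-x$. Given $D_i$, let $X_i$ satisfy~\eqref{eq:step} for $D=D_i$. If $X_i=\set x$, stop. Otherwise $X_i=\set{x,y_i}$ for some $y_i\in D_i$, as the quota is at most two, and we continue with $D_{i+1}=D_i-y_i$. Let $\Sigma$ consist of $X_1,X_2,\dots,\set x$ followed by $\Sigma_0$.

Let $B\subseteq A$. If $x\notin A$, then $f$ agrees with $f_0$ on $A$ and $B$, and there is nothing to prove. So let $x\in A$ and $f(A)=X_i$. Then $y_1,\dots,y_{i-1}\notin A$. Thus $X_i\subseteq A\subseteq D_i+x$, and $X_i\in C(A)$ by~\eqref{eq:outcast}. If $x\notin B$, then $B\subseteq D_i$ and
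\[
X_i\cap B\subseteq f_0(D_i)\cap B\subseteq f_0(B)=f(B).
\]
If $x\in B$, then either $X_i\subseteq B$ and $f(B)=X_i$, or $X_i\cap B=\set x\subseteq f(B)$.

The whole construction takes $O(u^2)$ evaluations of $C$ and of the functions~$f_0$, each of which is a scan of a list of polynomial length.
\end{proof}

\section{Unbreakable ties}

All our constructions have the following form. The alternatives are divided into a set $K=\set{1,\dots,n}$ of \emph{keys} and a set $V$. Key $i$ has weight $2^i$. For each $T\subseteq K$ with $|T|\le2$, we specify a preference relation $R_T$ on the subsets of $V$. For $|T|=3$, let $R_T$ have $\emptyset$ as its only acceptable set. The \emph{composition} of the relations $R_T$ lists the sets $T\cup X$ such that $|T|\le3$ and $X$ is acceptable for $R_T$. They are ranked first by decreasing total weight of $T$, and then according to~$R_T$. Consequently,
\begin{equation}\label{eq:comp}
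C(A)=\set{T_A\cup X : X\in C_{T_A}(A\cap V)},
\end{equation}
where $T_A$ consists of the three heaviest keys in $A$, or of all keys in $A$ if there are fewer than three. One may think of the keys as senior doctors whose presence affects how a hospital ranks teams of juniors. We write $x$ and $xy$ for the sets of keys $\set x$ and $\set{x,y}$.

\begin{lemma}\label{lem:comp}
Suppose that each $R_T$ is substitutable and that $C_{T}(M)\sqsubseteq C_{T-x}(M)$ whenever $M\subseteq V$, $|T|\le 2$, and $x\in T$. Then the composition is substitutable.
\end{lemma}

\begin{proof}
Let $B\subseteq A$ and $M=B\cap V$. If $|T_A|\le2$, then $T_B\subseteq T_A$. If $|T_A|=3$, then $C_{T_A}(M)=\set\emptyset$. In both cases $C_{T_A}(M)\sqsubseteq C_{T_B}(M)$, and so
\[
C_{T_A}(A\cap V)|_M\sqsubseteq C_{T_A}(M)\sqsubseteq C_{T_B}(M).
\]
Moreover, $T_A\cap B\subseteq T_B$. By~\eqref{eq:comp}, it follows that $C(A)|_B\sqsubseteq C(B)$.
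\end{proof}

Conversely, let $R'$ be a substitutable refinement of a composition. For $M\subseteq V$ and $|T|\le2$, we have $C'(T\cup M)=\set{T\cup X:X\in C'_T(M)}$ for a non-empty family $C'_T(M)\subseteq C_T(M)$. Applying (S1) and (S2) to $S\cup M\subseteq T\cup M$ gives
\begin{equation}\label{eq:mono}
C'_T(M)\sqsubseteq C'_S(M)\quad\text{for all } S\subseteq T.
\end{equation}

We now describe the coloring problem to be encoded. Let $\Gamma=\set{a,b,c}$ be a set of colors. A \emph{palette system} $\Lambda$ assigns a set $\Lambda(t)\subseteq\Gamma$ of at least two colors to each $t$ that is a key or a pair of distinct keys. A key and a pair containing it are \emph{incident}. A \emph{coloring} picks $\gamma(t)\in\Lambda(t)$ for each $t$ so that $\gamma(t)\neq\gamma(t')$ whenever $t$ and $t'$ are incident. A \emph{consistent subsystem} picks non-empty sets $\Lambda'(t)\subseteq\Lambda(t)$ so that
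\[
\text{if $\Lambda'(t)=\set p$ and $t'$ is incident with $t$, then $p\notin\Lambda'(t')$.}
\]
These are instances of list coloring \citep{ERT79} and arc consistency \citep{Mack77}. Every palette system is a consistent subsystem of itself, but it need not have a coloring.

Let $V$ be partitioned into $k\ge3$ non-empty \emph{groups} $V_1,\dots,V_k$. The color $\chi(v)$ is $a$ for $v\in V_1$, $b$ for $v\in V_2$, and $c$ otherwise. A subset of $V$ is \emph{rainbow} if its elements have distinct colors, and it is a \emph{transversal} if it has exactly one element in each group. Let $R^\Lambda$ be the composition of the following relations.
\begin{itemize}
\item $R_\emptyset$ lists the sets with at most one element in each group, by decreasing size.
\item For a key $x$, the classes of $R_x$ are, in this order: the rainbow sets of size two whose missing color is in $\Lambda(x)$, the other rainbow sets of size two, the singletons, and $\emptyset$.
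\item For a pair $e$, the classes of $R_e$ are, in this order: the singletons with color in $\Lambda(e)$, the other singletons, and $\emptyset$.
\end{itemize}
Empty classes are omitted. Thus the palette of a key says which colors may be dropped, and that of a pair says which colors may be kept. The quota of $R^\Lambda$ is~$k$, and no larger set is acceptable.

\begin{lemma}\label{lem:sub}
The relation $R^\Lambda$ is substitutable for every palette system $\Lambda$.
\end{lemma}

\begin{proof}
We first show that each $R_T$ is substitutable. Let $B\subseteq A\subseteq V$ with $B\ne\emptyset$, let $X\in C_T(A)$ and $Y\in C_T(B)$, and put $A^*=Y\cup(A\setminus B)$. We have to extend $X\cap B$ to a member of $C_T(B)$ and find a member of $C_T(A)$ inside $A^*$.

For $T=\emptyset$, the chosen sets are those with one element from each available group. So $X\cap B$ extends to one, and $A^*$ contains one because it meets the same groups as $A$. If $T$ is a pair, then $X\cap B$ is empty or equals $X\in C_T(B)$, and $A^*$ contains a best element of $A$.

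Let $T$ be a key. If $\chi(B)\ne\Gamma$, then $C_T(B)$ consists of the rainbow subsets of $B$ with color set $\chi(B)$, and $X\cap B$ extends to one of these. Furthermore, $\chi(A^*)=\chi(A)$, so $A^*$ contains a rainbow set with the same colors as $X$, which lies in $C_T(A)$. If $\chi(B)=\Gamma$, then $Y\in C_T(A)$. In this case $X\cap B$ extends within $B$ to a rainbow set with the same colors as $X$, which lies in $C_T(B)$.

It remains to check the second hypothesis of Lemma~\ref{lem:comp}. Let $M\subseteq V$ be non-empty, and let $x$ be a key in a pair $e$. Each rainbow subset of $M$ extends to a member of $C_\emptyset(M)$, and each member of $C_\emptyset(M)$ has all colors of $M$. Hence $C_x(M)\sqsubseteq C_\emptyset(M)$.

If $\chi(M)\neq\Gamma$, the same argument gives $C_e(M)\sqsubseteq C_x(M)$. Suppose $\chi(M)=\Gamma$. Each $v\in M$ lies in a member of $C_x(M)$, since $\Lambda(x)$ contains a color other than $\chi(v)$. Each member of $C_x(M)$ has two colors, one of which is in $\Lambda(e)$, since $|\Lambda(e)|\ge2$. Again $C_e(M)\sqsubseteq C_x(M)$.
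\end{proof}

The next lemma describes what a substitutable refinement has to retain.

\begin{lemma}\label{lem:retain}
Let $R'$ be a substitutable refinement of $R^\Lambda$.
\begin{enumerate}
\item\label{it:cons} For each rainbow set $M$ of size three, a consistent subsystem is defined on keys $x$ and pairs $e$ by
\begin{align*}
\Lambda_M(x)&=\set{\chi(v) : v\in M,\ M-v\in C'_x(M)},\\
\Lambda_M(e)&=\set{\chi(v) : \set v\in C'_e(M)}.
\end{align*}
\item\label{it:tie} Let $Z+v$ and $Z+w$ be distinct transversals. If $\set v,\set w\in C'_e(Z+v+w)$ for some pair $e$, then $(Z+v)\mathrel{I'}(Z+w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For~\ref{it:cons}, each $\Lambda_M(t)$ is a non-empty subset of $\Lambda(t)$ because $\emptyset\ne C'_t(M)\subseteq C_t(M)$. Let $x\in e$. By~\eqref{eq:mono}, $C'_e(M)\sqsubseteq C'_x(M)$. Hence, if $M-v$ is the only member of $C'_x(M)$, then $\set v\notin C'_e(M)$. Likewise, if $\set v$ is the only member of $C'_e(M)$, then $M-v\notin C'_x(M)$.

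For~\ref{it:tie}, let $M=Z+v+w$. By~\eqref{eq:mono}, each of $v$ and $w$ lies in a member of $C'_\emptyset(M)$. As $C_\emptyset(M)=\set{Z+v,Z+w}$, both transversals belong to $C'(M)$.
\end{proof}

\begin{example}\label{ex:seven}
Let $K=\set{1,2,3,4}$ and consider the following palette system.
\[
\begin{array}{ccccccccccc}
\toprule
t & 1&2&3&4&12&13&23&14&24&34\\
\midrule
\Lambda(t)& ab&ab&bc&ac&ab&ab&ac&bc&ab&abc\\
\bottomrule
\end{array}
\]
Every consistent subsystem $\Lambda'$ satisfies
\begin{equation}\label{eq:rigid}
\Lambda'(12)=\set{a,b}\quad\text{and}\quad\Lambda'(23)=\set{a,c}.
\end{equation}
To see this, suppose that one of $\Lambda'(1)$, $\Lambda'(2)$, and $\Lambda'(12)$ is a singleton. Then all three are, and $\Lambda'(1)=\Lambda'(2)$. If this set is $\set a$, then $\Lambda'(13)=\set b$ and $\Lambda'(23)=\set c$, which leaves no color for key~$3$. If it is $\set b$, then $\Lambda'(14)=\set c$ and $\Lambda'(24)=\set a$, which leaves no color for key~$4$. So all three sets equal $\set{a,b}$. Now $\Lambda'(23)=\set a$ would contradict $a\in\Lambda'(2)$. Finally, $\Lambda'(23)=\set c$ would give $\Lambda'(3)=\set b$ and $\Lambda'(13)=\set a$, contradicting $a\in\Lambda'(1)$.

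With three groups of size one, $R^\Lambda$ is a substitutable relation on seven alternatives. By Lemma~\ref{lem:retain}\ref{it:cons}, it has no substitutable strict refinement.
\end{example}

Enlarging a group only adds interchangeable copies of an alternative, and one might expect that these can be ranked arbitrarily. But each copy has to stay tied with alternatives of another color, and by transitivity the copies stay tied with each other.

\begin{theorem}\label{thm:quota}
For all $k\ge3$ and $u\ge k+4$, there is a substitutable preference relation $R$ on $u$ alternatives with quota $k$ and
\[
\sigma(R)\ge\lfloor (u-4)/k\rfloor^k.
\]
For fixed $k$ and $u\to\infty$, these relations satisfy $\sigma(R)=(1-o(1))\ell$.
\end{theorem}

\begin{proof}
Let $R=R^\Lambda$, where $\Lambda$ is as in Example~\ref{ex:seven} and the $u-4$ elements of $V$ are divided into $k$ groups as evenly as possible. Let $R'$ be a substitutable refinement.

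Any $v,w\in V$ with colors $a$ and $b$ lie in a rainbow set of size three. By Lemma~\ref{lem:retain}\ref{it:cons} and~\eqref{eq:rigid}, we have $\set{1,2,v}\mathrel{I'}\set{1,2,w}$. By transitivity, all sets $\set{1,2,v}$ with $\chi(v)\in\set{a,b}$ are tied in $R'$. In the same way, all sets $\set{2,3,v}$ with $\chi(v)\in\set{a,c}$ are tied. Hence $C'_e(M)=C_e(M)$ whenever $e\in\set{12,23}$ and $\chi(M)=\Gamma$.

Consider distinct transversals $Z+v$ and $Z+w$. The common color of $v$ and $w$ is in $\Lambda(e)$ for some $e\in\set{12,23}$, so $\set v,\set w\in C'_e(Z+v+w)$. By Lemma~\ref{lem:retain}\ref{it:tie}, the two transversals are tied in $R'$. Changing one group at a time, we find that all transversals are tied. Thus $s(R')\ge\prod_i|V_i|$. The second statement follows because $\ell=\prod_i(|V_i|+1)+O(u^2)$ and $k\ge3$.
\end{proof}

The tied sets in Theorem~\ref{thm:quota} all have the same size, so they cannot make up a constant fraction of $2^U$. For that we need unbreakable ties between nested sets. We obtain them by replacing the alternative of color $a$ in Example~\ref{ex:seven} with a set~$W$. When $4$ is the only key present, any non-empty part of $W$ can take its place. Otherwise, all of $W$ is needed.

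\begin{theorem}\label{thm:exp}
For every $u\ge7$, there is a substitutable preference relation $R$ on $u$ alternatives with $\sigma(R)\ge2^{u-6}$.
\end{theorem}

\begin{proof}
Let $K=\set{1,2,3,4}$ and $V=W\cup\set{b,c}$, where $|W|=u-6$ and $b,c$ are now two further alternatives. For $p\in\set{b,c}$, let $Q_p$ be the relation whose top class consists of $W$ and all sets $Z+p$ with $Z\subsetneq W$, followed by the proper subsets of $W$ by decreasing size. Let $R$ be the composition of the following relations.
\begin{itemize}
\item $R_\emptyset$ lists all subsets of $V$ by decreasing size.
\item $R_1$ and $R_2$ have top class $\set{V-v:v\in W+b}$, and $R_3$ has top class $\set{W+b,W+c}$. In each case, the other proper subsets of $V$ follow by decreasing size.
\item The top class of $R_4$ consists of $\set{b,c}$ and all sets $Z+b$ with $\emptyset\ne Z\subseteq W$. It is followed by $\set b$, and then by the subsets of $W+c$ by decreasing size.
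\item $R_{12}=R_{13}=R_{24}=Q_b$ and $R_{23}=Q_c$.
\item $R_{14}$ has the list $\set b\mathrel I\set c\mathrel P\emptyset$, and $R_{34}$ lists only $\emptyset$.
\end{itemize}

\emph{Each $R_T$ is substitutable.} This is clear for $R_\emptyset$, $R_{14}$, and $R_{34}$. For $i\in\set{1,2,3}$, it holds because $C_i(B)=\set B$ for all $B\neq V$. For the remaining relations, let $B\subseteq A\subseteq V$ and let $X$ be chosen from $A$.

Consider $Q_p$. If $p\notin B$, the only set chosen from $B$ is $B\cap W$, and it contains $X\cap B$. If $p\in B$, the sets chosen from $A$ and from $B$ are in the top class, which gives (S2). For (S1), the set $X\cap B$ is itself in the top class unless $X=W\nsubseteq B$, in which case $(X\cap B)+p$ is.

Consider $R_4$. If $b\notin B$ or $B=\set b$, then $C_4(B)=\set B$. Otherwise, the sets chosen from $A$ and from $B$ are in the top class, which gives (S2). For (S1), the set $X\cap B$ is in the top class or equals $\set b$, and every set in the top class contains~$b$.

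\emph{The composition is substitutable.} By Lemma~\ref{lem:comp}, we have to show $C_T(M)\sqsubseteq C_{T-x}(M)$. This is trivial if the right-hand side is $\set M$ or the left-hand side is~$\set\emptyset$. It remains to compare $C_e(M)$ with $C_i(M)$ for $i\in e\ne34$ in the following cases.
\begin{itemize}
\item $i\in\set{1,2}$, $M=V$, and $R_e=Q_b$. Each member of $C_e(V)$ omits an element of $W+b$, and so lies in a member of $C_i(V)$. Each member of $C_i(V)$ contains $\set b$ or $W$, both of which are in $C_e(V)$.
\item $i\in\set{1,2}$, $M=V$, and $e\in\set{14,23}$. Again each member of $C_e(V)$ omits an element of $W+b$. Each member of $C_i(V)$ contains $\set c\in C_e(V)$.
\item $i=3$ and $M=V$. Each member of $C_e(V)$ lies in $W+b$ or in $W+c$, and both of these contain $W\in C_e(V)$.
\item $i=4$ and $\set b\subsetneq M$. Each member of $C_4(M)$ contains $\set b\in C_e(M)$, and every other $X\in C_e(M)$ satisfies $X+b\in C_4(M)$.
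\end{itemize}

\emph{The top class of $R_4$ cannot be split.} Let $R'$ be a substitutable refinement of $R$, and write $\mathcal C_T=C'_T(V)$. We use~\eqref{eq:mono} repeatedly. For $i\in\set{1,2}$, the only member of $C_i(V)$ that contains $W$ is $V-b$, and the only member of $C_{12}(V)$ inside $V-b$ is $W$. Hence
\[
V-b\in\mathcal C_1\iff W\in\mathcal C_{12}\iff V-b\in\mathcal C_2.
\]
Suppose that these statements are false. Then no member of $\mathcal C_1$ or $\mathcal C_2$ contains~$W$, so $W$ is in neither $\mathcal C_{13}$ nor $\mathcal C_{23}$. Thus all members of $\mathcal C_{13}$ contain $b$ and all members of $\mathcal C_{23}$ contain $c$. It follows that each member of $\mathcal C_3$ contains both $b$ and $c$, which is impossible.

Therefore $V-b\in\mathcal C_1\cap\mathcal C_2$. This forces $\set c\in\mathcal C_{14}$ and $W\in\mathcal C_{24}$, which in turn force $\set{b,c}\in\mathcal C_4$ and $W+b\in\mathcal C_4$. In other words, $\set{4,b,c}$ and $W\cup\set{4,b}$ belong to $C'(V+4)$.

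Now let $\emptyset\neq Z\subseteq W$ and $B=Z\cup\set{4,b,c}$. By (S1), some member of $C'(B)$ contains $Z\cup\set{4,b}$. Since $B$ is not acceptable, this member is $Z\cup\set{4,b}$ itself. As $\set{4,b,c}\subseteq B$, we have $C'(B)\subseteq C'(V+4)$ by~\eqref{eq:outcast}. So $C'(V+4)$ contains $\set{4,b,c}$ and the $2^{|W|}-1$ sets $Z\cup\set{4,b}$, and $s(R')\ge2^{u-6}$.
\end{proof}

Sets larger than the quota are never chosen. They can be moved to the end of their indifference classes, in any strict order, without changing $C$. Hence $\sigma(R)\le\sum_{i\le k}\binom ui$ if the quota is at most $k$, and we obtain the following.

\begin{corollary}
The maximum of $\sigma$ over the substitutable preference relations on $u$ alternatives is $\Theta(2^u)$. Over those with quota at most $k$, it is $1$ for $k\le2$ and $\Theta(u^k)$ for each fixed $k\ge3$.
\end{corollary}

\section{Testing whether ties can be broken}

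We turn to the problem of computing $\sigma$ from the list. The tests in \citep{HIK12,ABH13} rest on the observation that a violation of substitutability is witnessed by just two entries of the list. The same observation solves our problem when ties have size two.

\begin{theorem}\label{thm:2sat}
Given a preference relation $R$ with $s(R)\le2$, it can be decided in polynomial time whether $R$ has a substitutable strict refinement.
\end{theorem}

\begin{proof}
Introduce a Boolean variable for each indifference class of size two in $L$, indicating which of its sets comes first. An assignment defines a strict refinement, and every strict refinement chooses as one of these does. Let $f(A)$ be the set chosen from $A$. It depends on at most one variable, namely that of the class containing $C(A)$.

We claim that $f$ is substitutable if and only if
\begin{equation}\label{eq:clause}
f(X\cup Y)\neq X\quad\text{or}\quad f(Y+x)\neq Y
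\end{equation}
for all $X,Y\in L$ and $x\in X\setminus Y$. If~\eqref{eq:clause} fails, then $x$ is taken from $X\cup Y$ but not from its subset $Y+x$. Conversely, let $B\subseteq A$ and $x\in (f(A)\cap B)\setminus f(B)$. By~\eqref{eq:outcast}, condition~\eqref{eq:clause} fails for $X=f(A)$ and $Y=f(B)$.

Each half of~\eqref{eq:clause} is equivalent to a constant or a literal, which can be found by scanning the list. We obtain a 2-CNF formula with at most $\ell^2u$ clauses, and satisfiability of such formulas can be decided in linear time \citep{APT79}.
\end{proof}

For larger ties, we return to the relations $R^\Lambda$. In a general palette system without a coloring, no particular tie need be unbreakable. A counting argument shows that a large class must nevertheless survive. We use the inequality of \citet{LoWh49}: if the three coordinate projections of a finite set $S\subseteq V_1\times V_2\times V_3$ onto two factors have sizes $n_1,n_2,n_3$, then $|S|^2\le n_1n_2n_3$.

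\begin{lemma}\label{lem:gap}
Let $\Lambda$ be a palette system with $N\ge1$ pairs of keys, and let $R^\Lambda$ be built from three groups of size $m$.
\begin{enumerate}
\item\label{it:yes} If $\Lambda$ has a coloring, then $\sigma(R^\Lambda)=1$.
\item\label{it:no} If $\Lambda$ has no coloring, then $\sigma(R^\Lambda)\ge\max\set{2,(m/N)^3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For~\ref{it:yes}, let $\gamma$ be a coloring. With three groups, every set that is acceptable for $R_T$ is rainbow, and its rank depends only on its color set. Give the elements of $V$ distinct powers of two as weights. Break the ties in the list of $R_T$ first by a linear order on color sets, and then by decreasing total weight. For a key $x$, let the order on color sets begin with $\Gamma-\gamma(x)$. For a pair $e$, let it begin with $\set{\gamma(e)}$.

From $M\subseteq V$, the resulting strict relation takes the heaviest element of each color in a set $g_T(\chi(M))$, where
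\begin{itemize}
\item $g_\emptyset(\Delta)=\Delta$ for all $\Delta\subseteq\Gamma$,
\item $g_x(\Gamma)=\Gamma-\gamma(x)$, and $g_x(\Delta)=\Delta$ for $\Delta\neq\Gamma$, and
\item $g_e(\Delta)$ consists of the first color of $\Delta$, if any, in a fixed linear order of $\Gamma$ that begins with $\gamma(e)$.
\end{itemize}
Each $g_T$ is substitutable, and an element that is the heaviest of its color stays so when other elements are removed. So the strict relations are substitutable. For $x\in e$, we have $\gamma(e)\neq\gamma(x)$, and hence $g_e(\Delta)\subseteq g_x(\Delta)\subseteq g_\emptyset(\Delta)$ for all $\Delta$. By Lemma~\ref{lem:comp}, the composition of the strict relations is substitutable. It is a strict refinement of $R^\Lambda$.

For~\ref{it:no}, we first claim that for each consistent subsystem $\Lambda'$ and each color~$p$ there is a pair $e$ with $\set p\subsetneq\Lambda'(e)$. Suppose not, and fix a color $q\neq p$. Every pair with $|\Lambda'(e)|\ge2$ has $\Lambda'(e)=\Gamma-p$; give it color $q$. Give every key with $|\Lambda'(x)|\ge2$ a color from $\Lambda'(x)-q$. Give every other key and pair its only color in $\Lambda'$. By consistency this is a coloring, a contradiction.

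Let $R'$ be a substitutable refinement of $R^\Lambda$. The claim and Lemma~\ref{lem:retain}\ref{it:cons} show that $s(R')\ge2$. Identify the transversals with the points of $V_1\times V_2\times V_3$. A \emph{line} in direction $i$ is a family $\set{Z+v:v\in V_i}$, where $Z$ has one element in each of the other two groups. We show that a line meets at most $N$ indifference classes of~$R'$.

For each $v\in V_i$, apply the claim to $\Lambda_{Z+v}$ and the color $\chi(v)$. This gives a pair $e(v)$ such that $C'_{e(v)}(Z+v)$ contains $\set v$ and also $\set z$ for some $z\in Z$. So $e(v)+v$ is tied in $R'$ with a best set among the two sets $e(v)+z$, $z\in Z$. Suppose that $v\ne w$ and $e(v)=e(w)=e$. Then $e+v$ and $e+w$ are tied, and both are at least as good as $e+z$ for each $z\in Z$. As $C'_e(Z+v+w)$ consists of singletons, it contains $\set v$ and $\set w$. By Lemma~\ref{lem:retain}\ref{it:tie}, $Z+v$ and $Z+w$ are tied. The class of $Z+v$ is thus determined by $e(v)$, as required.

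Partition the transversals according to $I'$. For a part $S$, let $n_i(S)$ be the number of lines in direction $i$ that meet $S$. There are $m^2$ lines in each direction, so $\sum_Sn_i(S)\le Nm^2$. The Loomis--Whitney inequality and the inequality of arithmetic and geometric means give $|S|^{2/3}\le\frac13(n_1(S)+n_2(S)+n_3(S))$. Therefore
\[
m^3=\sum_S|S|\le s(R')^{1/3}\sum_S|S|^{2/3}\le s(R')^{1/3}Nm^2,
\]
which yields $s(R')\ge(m/N)^3$.
\end{proof}

\begin{theorem}\label{thm:hard}
Consider substitutable preference relations $R$ with quota three, given in list form.
\begin{enumerate}
\item\label{it:npc} Deciding whether $\sigma(R)=1$ is NP-complete, even if $s(R)=3$.
\item\label{it:gap} For each fixed $0<\varepsilon<1$, it is NP-hard to distinguish relations with $\sigma(R)=1$ from relations with $\sigma(R)\ge\ell^{1-\varepsilon}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The problem in~\ref{it:npc} is in NP, since a strict refinement can be guessed and then checked by means of~\eqref{eq:clause}.

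For hardness, we reduce from graph 3-colorability, which is NP-complete \citep{GJS76}. Let $H$ be a graph with at least one edge. Each vertex of $H$ becomes a key with palette~$\Gamma$. For each edge $xy$ of $H$ and each color $p$, write $\Gamma=\set{p,q,r}$ and add a new key $z$ with
\[
\Lambda(z)=\set{q,r},\qquad\Lambda(xz)=\set{p,q},\qquad\Lambda(yz)=\set{p,r}.
\]
All other pairs have palette $\Gamma$, so they can be colored whatever colors their keys receive. The pair $xz$ cannot be colored precisely if $x$ has color $p$ and $z$ has color~$q$. The pair $yz$ cannot be colored precisely if $y$ has color $p$ and $z$ has color~$r$. Hence the colors of $x$ and $y$ extend to $z$, $xz$, and $yz$ if and only if they are not both $p$. It follows that $\Lambda$ has a coloring if and only if $H$ is 3-colorable.

Let $N=\binom{|K|}2\ge|K|$, and build $R^\Lambda$ from three groups of size $m$. It is substitutable by Lemma~\ref{lem:sub}. For $m=1$ we have $s(R^\Lambda)=3$, and Lemma~\ref{lem:gap} proves~\ref{it:npc}.

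For~\ref{it:gap}, take $m=(4N)^{\lceil1/\varepsilon\rceil}$. Then $u=3m+|K|\le4m$. Acceptable sets have at most three elements, so $\ell\le u^3$, and the list can be written down in polynomial time. Since $m^\varepsilon\ge4N$,
\[
\ell^{1-\varepsilon}\le(4m)^{3(1-\varepsilon)}\le(4m/m^{\varepsilon})^3\le(m/N)^3.
\]
The statement again follows from Lemma~\ref{lem:gap}.
\end{proof}

With three groups of size one, every set that $R^\Lambda$ chooses from $A$ has exactly $\min\set{3,|A|}$ elements. So Example~\ref{ex:seven} and Theorem~\ref{thm:hard}\ref{it:npc} also apply to the \emph{acceptant} substitutable priorities of \citet{ErKu19}.

Leaving all ties in place approximates $\sigma$ within a factor of $\ell$. Applying Theorem~\ref{thm:hard}\ref{it:gap} with $\varepsilon/2$ shows that the exponent cannot be improved.

\begin{corollary}
Let $0<\varepsilon<1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $\sigma$ within a factor of $\ell^{1-\varepsilon}$, even for quota three.
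\end{corollary}

\section{Conclusion}

We studied how much indifference a substitutable preference relation may need in order to stay substitutable. Up to quota two, it needs none. From quota three on, almost the entire list may have to remain tied. The existence theorem of \citet{Soto99} therefore covers preferences that cannot be refined into the strict substitutable domain, or even into substitutable preferences with small ties. There is also a practical difference between the two domains. A clearinghouse that accepts weak lists can check them for substitutability in polynomial time \citep{ABH13}. One that insists on strict substitutable lists leaves its participants with a task that may be impossible, and whose feasibility is NP-complete to decide.

We have not determined the constants in the worst-case bounds. Without a quota, the maximum of $\sigma/2^u$ lies between $1/64$ and $1$ for $u\ge7$. We also do not know whether seven is the least number of alternatives for which $\sigma>1$ can occur.

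\end{document}
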